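\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{properties}{Properties}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Wr}{Wr}
\allowdisplaybreaks

\title{\bfseries The exact limit of rotational symmetry\\ for geometric convolution filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
Geometric convolutions on a pixel grid are equivariant to the symmetries of a cube, but the physical laws they emulate are equivariant to all of $O(d)$.
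We ask how much of the missing symmetry a filter of sidelength $M$ can recover, measured by the power of the pixel spacing at which the equivariance error first appears on smooth fields.
We answer this for every odd $M$, every dimension $d\ge2$, and every tensor order and parity.
A nontrivial scalar filter can be $O(d)$-isotropic through degree $M+2\lfloor\sqrt{M-1}+\frac12\rfloor$ and no further, whatever the dimension.
For a vector filter the limit is smaller by one.
More generally, we count the invariant differential operators that filters can match through any given degree.
The vector limit also binds every smooth emulator of compressible flow with an $M^d$ receptive field, regardless of its architecture.
The proof reduces the question to a Hermite--Pad\'e problem involving derivatives, which we solve by counting sign changes.

\section{Introduction}

Simulations in the natural sciences store scalars, vectors and tensors on regular grids.
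The equations behind them have no preferred directions, while the grid has $d$ of them.
A learned emulator sits between the two, and its designer has to decide which symmetry to impose.

Gregory, Hogg, Blum-Smith, Arias, Wong and Villar \cite{gregory} impose the symmetry of the grid.
They show that the linear maps between images of tensors that commute with translations and with the hyperoctahedral group $B_d$ are contractions of convolutions with $B_d$-isotropic tensor filters.
They observe that these filters resemble the stencils of vector calculus, and they list the restriction to right-angle rotations as a limitation of the method.

These two remarks suggest a question.
The operators of vector calculus commute with \emph{all} rotations.
How closely can a filter of sidelength $M$ imitate them in this respect?
On a smooth field sampled with spacing $h$, the output of a filter has an expansion in powers of $h$, and we can ask that the terms through $h^t$ commute with $O(d)$.
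We call such a filter isotropic through degree $t$.
For scalar filters, $B_d$-isotropy guarantees $t=3$, and the classical high-order difference formulas give $t=M$.
One can do better, because the filter need not approximate a prescribed operator accurately.
Its errors are harmless as long as they are themselves rotation invariant.

A count of weights against conditions suggests that $t$ can reach about $(d!)^{1/d}M$.
This count is misleading, because it includes filters whose expansion simply vanishes through degree $t$.
The true limit for a nontrivial scalar filter is
\begin{equation}\label{eq:headline}
  M+2\left\lfloor\sqrt{M-1}+\tfrac12\right\rfloor \;=\; 5,\ 9,\ 11,\ 15,\ 17,\ 19,\ 23,\ \ldots
  \qquad\text{for } M=3,5,7,9,11,13,15,\ldots
\end{equation}
in every dimension $d\ge 2$.

\paragraph{Our contribution:}
We prove \eqref{eq:headline} as one case of an exact dimension formula that covers all tensor types and all degrees.
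Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:filters} defines the degree of isotropy.
Section~\ref{sec:main} states the dimension formula and the optimal degrees.
Section~\ref{sec:networks} draws the consequences for nonlinear networks, and Section~\ref{sec:examples} gives examples.
All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:related} makes the comparison with earlier work precise.

\section{Related work}\label{sec:related}

Group convolutions \cite{cohen} and the geometric convolutions of \cite{gregory} are exactly equivariant to the symmetries of the grid.
Steerable networks sample kernels that are equivariant in the continuum \cite{weiler}, and so inherit a discretization error.
Shen et al.\ \cite{shen} build layers from differential operators and bound this error to second order in $h$.
Jenner and Weiler \cite{jenner} classify equivariant differential operators in terms of angular polynomials and powers of the Laplacian, and compare several ways to discretize them.
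We use the same description of the continuum operators, and determine which of them a given window can match.

Stencils with an isotropic leading error term are well known in numerical analysis \cite{kumar,patra,belyaev,thampi}.
The work closest to ours comes from lattice Boltzmann methods.
Shan \cite{shan} and Sbragaglia et al.\ \cite{sbragaglia} construct gradient stencils of increasing isotropy by adding shells of lattice points and solving the resulting linear systems, one order and one dimension at a time.
Lulli et al.\ \cite{lulli} write out the planar conditions at general order, and \cite{chen,rotlb} relate such conditions to the symmetry of the velocity set.
We know of no earlier formula for the best degree at general $M$, and no earlier result that it is independent of the dimension.
Our theorems supply both, and extend them to tensor filters.

The main difficulty is to prove that a system of linear conditions has full rank for every $M$.
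Our strategy is taken from the theory of Nikishin systems \cite{nikishin,fidalgo}, where sign changes are passed from one interval to the next by Cauchy's theorem.
In our problem each passage may also introduce a derivative, and we handle it with a complete monotonicity argument.

\section{Geometric Filters and Their Symbols}\label{sec:filters}

Throughout, $d\ge2$ and $M=2m+1$ with $m\ge1$, and $x_+=\max(x,0)$.

\subsection{Geometric filters}

We follow the notation of \cite{gregory}.
The space $\cT_{d,k,p}$ of tensors of order $k$ and parity $p=\pm1$ is $(\R^d)^{\otimes k}$, on which $g\in O(d)$ acts by $g^{\otimes k}$, multiplied by $\det g$ when $p=-1$.
The group $B_d\subset O(d)$ consists of the signed permutation matrices.

\begin{definition}[filter and symbol]
A \emph{filter of sidelength $M$} is a function $C:\{-m,\ldots,m\}^d\to\cT_{d,k,p}$.
Its \emph{symbol} is
\begin{equation}
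  \widehat C(\xi)=\sum_a e^{a\cdot\xi}\,C(a),\qquad \xi\in\R^d .
\end{equation}
We write $\widehat C_{\le t}$ for the Taylor polynomial of $\widehat C$ of degree $t$ at the origin.
\end{definition}

The group acts on filters by $(g\cdot C)(a)=g\cdot C(g^{-1}a)$, and on tensor fields $A:\R^d\to\cT_{d,k,p}$ by the same formula.
If $g\notin B_d$, then $g\cdot C$ is supported on a rotated copy of the grid.
In all cases its symbol is $g\cdot\widehat C(g^{-1}\xi)$.
A filter is \emph{$B_d$-isotropic} if $g\cdot C=C$ for all $g\in B_d$.

\subsection{Degree of isotropy}

\begin{definition}[isotropy through degree $t$]\label{def:iso}
A filter $C$ is \emph{isotropic through degree $t$} if
\begin{equation}
  \widehat C_{\le t}(g\xi)=g\cdot\widehat C_{\le t}(\xi)\qquad\text{for all } g\in O(d),\ \xi\in\R^d .
\end{equation}
Equivalently, its moments $\sum_a a^{\otimes j}\otimes C(a)$ are $O(d)$-invariant for $0\le j\le t$.
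It is \emph{trivial through degree $t$} if $\widehat C_{\le t}$ is constant.
\end{definition}

A filter that is trivial through degree $t$ acts on smooth fields like a single-pixel filter, up to $O(h^{t+1})$.
Such filters have to be set aside for the question to have content.

To see what Definition~\ref{def:iso} measures, let $C$ take values in $\cT_{d,k+k',pp'}$ and let $A$ be a smooth field with values in $\cT_{d,k,p}$.
Put
\begin{equation}\label{eq:layer}
  L_h[A](x)=\sum_a\iota_k\big(A(x-ha)\otimes C(a)\big),
\end{equation}
where $\iota_k$ contracts the indices of $A$ with the first $k$ indices of $C$.
On the grid $h\Z^d$ this is the linear layer of \cite{gregory}, applied to the sampled field.

\begin{definition}[equivariance error]
A family of maps $N_h$ between smooth fields has \emph{equivariance error $O(h^{t+1})$} if, for every smooth $A$, every $g\in O(d)$ and every $x$,
\[
  N_h[g\cdot A](x)-(g\cdot N_h[A])(x)=O(h^{t+1})\qquad\text{as } h\to0 .
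\]
\end{definition}

\begin{proposition}\label{prop:layer}
The layer $L_h$ has equivariance error $O(h^{t+1})$ if and only if $C$ is isotropic through degree $t$.
\end{proposition}

\section{Filters of maximal isotropy}\label{sec:main}

We first separate the representation theory from the constraint imposed by the window.
Let $\cH_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$ on $\R^d$.

\begin{definition}[attainable profiles]
The space $\cF_\ell(M,t)$ consists of the real polynomials $f$ in one variable, with $\ell+2\deg f\le t$ or $f=0$, that have the following property.
For every $H\in\cH_\ell$, there is a real-valued filter $C$ of sidelength $M$ with $\widehat C_{\le t}(\xi)=H(\xi)\,f(|\xi|^2)$.
\end{definition}

Decompose $\cT_{d,k,p}=\cT'\oplus\bigoplus_\alpha\cT_\alpha$ under $O(d)$, where $\cT_\alpha\cong\cH_{\ell_\alpha}$ and $\cT'$ contains no copy of any $\cH_\ell$.
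Let $Y_\alpha:\R^d\to\cT_\alpha$ be a nonzero equivariant map with components in $\cH_{\ell_\alpha}$; it is unique up to scale.
Scalars have only $\ell=0$.
Vectors have only $\ell=1$, with $Y(\xi)=\xi$, which gives the gradient and the divergence.
Tensors of order two and positive parity have $\ell=0$ and $\ell=2$.

\begin{proposition}\label{prop:decomp}
As $C$ ranges over the $\cT_{d,k,p}$-valued filters of sidelength $M$ that are isotropic through degree $t$, the polynomials $\widehat C_{\le t}$ are exactly
\begin{equation}\label{eq:decomp}
  \sum_\alpha f_\alpha(|\xi|^2)\,Y_\alpha(\xi),\qquad f_\alpha\in\cF_{\ell_\alpha}(M,t).
\end{equation}
The $f_\alpha$ are uniquely determined, and each such polynomial is attained by a $B_d$-isotropic filter.
\end{proposition}

It remains to determine $\cF_\ell(M,t)$, which is zero for $t<\ell$.
For integers $w\ge0$, define
\begin{equation}\label{eq:K}
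  K_\ell(w)=\left\lfloor\frac{w^2}{4}\right\rfloor-\frac{J(J+1)}{2},\qquad J=\left(\frac{w-\ell}{2}\right)_{\!+}.
\end{equation}
We only use this when $w=0$ or $w\equiv\ell\pmod 2$, so $J$ is an integer.

\begin{theorem}\label{thm:dim}
The spaces $\cF_\ell(M,t)$ do not depend on $d\ge2$.
Let $t\ge\ell$ with $t\equiv\ell\pmod2$.
Then $\cF_\ell(M,t+1)=\cF_\ell(M,t)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\ell\ge1$, then
\begin{equation}\label{eq:dim}
  \dim\cF_\ell(M,t)=\left(\left\lfloor\frac{\min(t,2m)-\ell}{2}\right\rfloor+1-K_\ell\big((t-2m)_+\big)\right)_{\!+}.
\end{equation}
\item[(b)] A polynomial $f$ lies in $\cF_0(M,t)$ if and only if $f'\in\cF_1(M,t-1)$.
\item[(c)] If $D=\dim\cF_\ell(M,t)$, then the lowest $D$ coefficients of $f\in\cF_\ell(M,t)$ can be prescribed arbitrarily, and they determine $f$.
\end{enumerate}
\end{theorem}

Part (c) says that high isotropy does not force a degenerate operator.
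If $\ell\ge1$ and $D\ge1$, we may take $f(0)=1$.
The filter is then, up to sign and scaling by $h^\ell$, a consistent discretization of $Y_\alpha(\nabla)$, and its order of accuracy can be made at least $2D$.

Let $\tau_\ell(M)$ be the largest $t$ for which $\cF_\ell(M,t)$ contains a nonzero $f$, required to be nonconstant when $\ell=0$.
By Proposition~\ref{prop:decomp}, the largest $t$ for which some $\cT_{d,k,p}$-valued filter is isotropic and nontrivial through degree $t$ is the maximum of $\tau_{\ell_\alpha}(M)$ over those $\alpha$ for which it is defined.

\begin{theorem}\label{thm:max}
If $\ell\ge M$, then $\cF_\ell(M,t)=0$ for all $t$.
If $1\le\ell\le M-1$, then
\begin{equation}\label{eq:tau}
  \tau_\ell(M)=M+\max\big\{\,w\ge0:\ w\equiv\ell\ (\mathrm{mod}\ 2),\ \ K_\ell(w)\le m-\lceil\ell/2\rceil\,\big\},
\end{equation}
and $\tau_0(M)=\tau_1(M)+1$.
In particular,
\begin{equation}\label{eq:closed}
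  \tau_\ell(M)=M+2\left\lfloor\sqrt{M-1}+\tfrac12\right\rfloor-\ell\qquad\text{for } 0\le\ell\le\min(3,M-1).
\end{equation}
\end{theorem}

\begin{remark}
The proof of the upper bounds only uses that the offsets satisfy $|a_1|\le m$.
A finite filter of width $M$ along one axis therefore obeys the same bounds, however far it extends along the others.
\end{remark}

\section{Consequences for Network Architectures}\label{sec:networks}

The theorems give a recipe for building layers.
Choose profiles $f_\alpha\in\cF_{\ell_\alpha}(M,t)$ and expand \eqref{eq:decomp} in the products $\prod_i e_{\gamma_i}(\xi_i)$, where
\begin{equation}\label{eq:basis}
  v(z)=\sinh^2(z/2),\qquad e_{2a}=v^a,\qquad e_{2a+1}=v^a\sinh z .
\end{equation}
Discard the terms with $|\gamma|>t$.
What remains is the symbol of a filter of sidelength $M$ (Lemma~\ref{lem:test}).
Isotropy through degree $t$ is a linear condition, so it can be imposed during training by restricting the basis of filters.
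It also survives composition.

\begin{proposition}\label{prop:network}
Let $N_h$ be a composition of layers that are either sums of maps \eqref{eq:layer} over channels or smooth $O(d)$-equivariant pixelwise maps.
If every filter is isotropic through degree $t$, then $N_h$ has equivariance error $O(h^{t+1})$.
\end{proposition}

One might hope that depth or nonlinearity could beat Theorem~\ref{thm:max} by cancelling errors between layers.
They cannot, once $M$ is taken to be the size of the whole receptive field.
A \emph{smooth local rule} of sidelength $M$ is a family
\[
  N_h[A](x)=F\big((A(x-ha))_{a\in\{-m,\ldots,m\}^d}\big),
\]
where $A$ is a collection of tensor fields and $F$ is any smooth function that does not depend on $h$.
A \emph{rest state} is a constant $O(d)$-invariant field, such as a fluid of uniform density and pressure with zero velocity.
The derivative of $F$ at a rest state consists of one filter for each pair of input and output channels.

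\begin{corollary}\label{cor:barrier}
Suppose a smooth local rule of sidelength $M$ has equivariance error $O(h^{t+1})$.
Then all filters in its derivative at a rest state are isotropic through degree $t$.
If one of them maps a scalar to a vector and has a nonzero first moment, then
\begin{equation}
  t+1\le M+2\left\lfloor\sqrt{M-1}+\tfrac12\right\rfloor .
\end{equation}
For every $M$ and $d$, some linear rule attains equality.
\end{corollary}

The condition on the first moment says that a small pressure gradient accelerates a fluid at rest, which any emulator of compressible flow has to reproduce.
For a network with $L$ layers of $3\times3$ filters, the corollary applies with $M=2L+1$, for any width and any smooth activation.

\section{Examples}\label{sec:examples}

Table~\ref{tab:tau} lists the first values of $\tau_\ell(M)$.
By \eqref{eq:dim}, the optimal vector profile is unique up to scale exactly when $m-1$ is a triangular number, that is, for $M=3,5,9,15,23,\ldots$

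\begin{table}[h]
\centering
\begin{tabular}{l|ccccccc}
sidelength $M$ & 3 & 5 & 7 & 9 & 11 & 13 & 15\\
\midrule
$\ell=0$ (scalar) & 5 & 9 & 11 & 15 & 17 & 19 & 23\\
$\ell=1$ (vector) & 4 & 8 & 10 & 14 & 16 & 18 & 22\\
$\ell=2$ & 3 & 7 & 9 & 13 & 15 & 17 & 21\\
$\ell=3$ & -- & 6 & 8 & 12 & 14 & 16 & 20\\
$\ell=4$ & -- & 5 & 9 & 11 & 13 & 17 & 19\\
\bottomrule
\end{tabular}
\caption{The optimal degree $\tau_\ell(M)$, valid in every dimension $d\ge2$. A dash means that $\cF_\ell(M,t)=0$ for all $t$.}
\label{tab:tau}
\end{table}

As a check, take $M=5$, $\ell=1$ and $t=7$.
By Lemma~\ref{lem:reduce} below, we need $zf(z^2)=(1+\beta v)\sinh z$ through degree $7$, up to scale, and the expansion of $f(z^2)$ in powers of $v$ must have no $v^3$ term.
Since
\[
  \frac{\sinh z}{z}=1+\frac23v-\frac4{45}v^2+\frac8{189}v^3-\cdots,
\]
this forces $\beta=10/21$ and $f(|\xi|^2)=1+\frac27|\xi|^2+\cdots$.
In the lattice Boltzmann normalization, the ratio of the fourth and second moment constants is twice this coefficient, namely $4/7$.
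That is the value listed for the $5\times5$ stencil $E^{(8)}$ in \cite[Table~I]{lulli}.

\section{Discussion}

We have determined how much continuous rotational symmetry fits in a window of given size.
Classical difference formulas reach degree $M$, the optimum exceeds this by about $2\sqrt M$, and the extra weights available in higher dimensions change nothing.

One limitation is that the criterion concerns well-resolved fields and says nothing about structure at the pixel scale.
A second is that Section~\ref{sec:networks} assumes smooth activations, so it does not directly cover the ReLU and Vector Neuron layers used in \cite{gregory}.
We have also not tested whether the constraint improves trained emulators.

Our filters may have weights of either sign.
The upper bounds apply in particular to nonnegative scalar filters, but we do not know whether such filters attain $\tau_0(M)$ for every $M$ and $d$.

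\appendix

\section{Proofs}\label{app:proofs}

The proof of Theorem~\ref{thm:dim} has three steps.
We reduce it to linear conditions on a function of one variable, encode a linear relation among those conditions as a chain of meromorphic functions, and rule out the relation by counting sign changes along the chain.

\subsection{Reduction to one variable}

Let $\cE$ be the span of $e^{jz}$ for integers $|j|\le m$.
The function $e_c$ in \eqref{eq:basis} has parity $(-1)^c$ and vanishes at $0$ to order exactly $c$, and $e_0,\ldots,e_{2m}$ is a basis of $\cE$.
Every formal power series has a unique expansion in the $e_c$.
Let $\cU_r$ be the space of series whose coefficient of $e_c$ vanishes for $2m<c\le r$.
Equivalently, these are the series that agree with an element of $\cE$ through degree $r$.
Since $\cE$ is closed under differentiation,
\begin{equation}\label{eq:deriv}
  \varphi\in\cU_r\quad\Longrightarrow\quad\varphi'\in\cU_{r-1}.
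\end{equation}

\begin{lemma}\label{lem:test}
A real polynomial $Q$ of degree at most $t$ equals $\widehat C_{\le t}$ for a real-valued filter $C$ of sidelength $M$ if and only if the following holds for each $i$.
For every monomial of degree $b$ in the variables other than $\xi_i$, its coefficient in $Q$ lies in $\cU_{t-b}$ as a function of $\xi_i$.
\end{lemma}

\begin{proof}
The corresponding coefficient in $\widehat C$ lies in $\cE$ and agrees with the one in $Q$ through degree $t-b$.
This gives necessity.

For sufficiency, expand $Q=\sum_\gamma Q_\gamma\prod_ie_{\gamma_i}(\xi_i)$.
The condition for $i$ says that $Q$ is a sum of products of elements of $\cE$ in $\xi_i$ with monomials in the other variables, plus a series of order greater than $t$.
Hence $Q_\gamma=0$ when $|\gamma|\le t$ and $\gamma_i>2m$.
The sum over $|\gamma|\le t$ therefore involves only $e_0,\ldots,e_{2m}$ in each variable.
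It is the symbol of a filter of sidelength $M$, and its Taylor polynomial is $Q$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\ell+2\deg f\le t$. Then $f\in\cF_\ell(M,t)$ if and only if
\begin{equation}\label{eq:onevar}
  z^{\ell-b}f(z^2)\in\cU_{t-b}\quad(0\le b\le\ell)
  \qquad\text{and}\qquad
  f^{(c)}(z^2)\in\cU_{t-\ell-2c}\quad(c\ge1).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le a\le\ell$ and $c\ge0$, put $\psi_{a,c}=z^af^{(c)}(z^2)$ and give it the weight $\ell-a+2c$.
Let $(S_b)$ be the statement that every $\psi_{a,c}$ of weight $b$ lies in $\cU_{t-b}$.
We show that each of the two conditions is equivalent to $(S_b)$ holding for all $b$.

Suppose all $(S_b)$ hold. Then \eqref{eq:onevar} is immediate.
Also, in the product of a monomial of degree $\ell$ with $f(|\xi|^2)$, the coefficient of a monomial of degree $b$ in the variables other than $\xi_i$ is a multiple of some $\psi_{a,c}(\xi_i)$ of weight $b$.
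So $f\in\cF_\ell(M,t)$ by Lemma~\ref{lem:test}.

For the two converses we use induction on $b$, with $(S_{-1})$ vacuous.
For $a,c\ge1$ we have
\[
  2\psi_{a,c}=\psi_{a-1,c-1}'-(a-1)\psi_{a-2,c-1},
\]
where the last term is absent if $a=1$.
If $\psi_{a,c}$ has weight $b$, then $\psi_{a-1,c-1}$ has weight $b-1$.
By $(S_{b-1})$ and \eqref{eq:deriv},
\begin{equation}\label{eq:cong}
  \psi_{a,c}\equiv-\tfrac{a-1}{2}\,\psi_{a-2,c-1}\pmod{\cU_{t-b}} .
\end{equation}
If there is no $\psi_{a,c}$ of weight $b$, there is nothing to prove.
Otherwise let $\psi_{a_0,c_0}$ be the one with least $c$.
By \eqref{eq:cong}, each $\psi_{a,c}$ of weight $b$ is congruent to a positive multiple of $(-1)^{c-c_0}\psi_{a_0,c_0}$.
It therefore suffices to prove $\psi_{a_0,c_0}\in\cU_{t-b}$.

First assume \eqref{eq:onevar}.
If $c_0=0$ or $a_0=0$, the claim is one of its conditions.
The only other possibility is $a_0=1$ and $c_0\ge1$, and then the claim follows from \eqref{eq:cong}.

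Now assume $f\in\cF_\ell(M,t)$.
The real and imaginary parts of $(\xi_1+i\xi_2)^\ell$ are harmonic.
The coefficient of $\xi_2^b$ in $(z+i\xi_2)^\ell f(z^2+\xi_2^2)$ is $i^b$ times
\[
  \sum_{\ell-a+2c=b}\frac{(-1)^c}{c!}\binom{\ell}{a}\psi_{a,c},
\]
so this sum lies in $\cU_{t-b}$ by Lemma~\ref{lem:test}.
Each of its terms is congruent to a positive multiple of $(-1)^{c_0}\psi_{a_0,c_0}$.
Hence $\psi_{a_0,c_0}\in\cU_{t-b}$.
\end{proof}

\subsection{The dual chain}\label{app:chain}

In this subsection and the next, $\ell\ge1$, $t>2m$, $t\ge\ell$ and $t\equiv\ell\pmod2$.
Set $\epsilon_b=0$ for $1\le b\le\ell$ and $\epsilon_b=1$ for $b>\ell$.
For a series $\varphi=z^\ell f(z^2)$, define
\begin{equation}
  \varphi_0=\varphi,\quad \varphi_b=z^{-1}\partial^{\epsilon_b}\varphi_{b-1},
  \qquad\qquad t_0=t,\quad t_b=t_{b-1}-1-\epsilon_b,
\end{equation}
where $\partial=d/dz$.
Then $\varphi_b=z^{\ell-b}f(z^2)$ for $b\le\ell$, and $\varphi_{\ell+c}=2^cf^{(c)}(z^2)$.
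So \eqref{eq:onevar} says that $\varphi_b\in\cU_{t_b}$ for all $b\ge0$.

The series $\varphi_b$ has parity $(-1)^{t_b}$, so its membership in $\cU_{t_b}$ amounts to
\[
  n_b=\lceil(t_b-2m)/2\rceil_+
\]
linear conditions.
The sequence $n_b$ is nonincreasing.
Put $w=t-2m$ and take $J$ as in \eqref{eq:K}.
Using $\sum_{y=1}^{w-1}\lceil y/2\rceil=\lfloor w^2/4\rfloor$, we find
\begin{equation}\label{eq:count}
  \sum_{b\ge1}n_b=\left(\left\lfloor\frac{w^2}4\right\rfloor-J^2\right)+\frac{J(J-1)}2=K_\ell(w),
\end{equation}
where the bracket is the contribution of $1\le b\le\ell$.

Let $\kappa_b=1$ if $t_b$ is even and $\kappa_b=0$ if it is odd.
When $n_b\ge1$ we have $t_b+1=2(m+n_b)+\kappa_b$.
All residues below are taken at $z=0$.
The residue of $v^{j}\sinh z$ is $4$ for $j=-1$ and $0$ for all other integers $j$.
Therefore $\varphi_b\in\cU_{t_b}$ if and only if the functionals
\begin{equation}
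  \Lambda_{b,j}(\varphi)=\Res\ \varphi_b\,(\sinh z)^{\kappa_b}\,v^{-m-1-\kappa_b-j},\qquad 0\le j<n_b,
\end{equation}
all vanish on $\varphi$.
We order the $\Lambda_{b,j}$ with $b\ge1$ lexicographically in $(b,j)$.

Fix a nontrivial real linear combination $\Lambda$ of these functionals.
It has the form
\[
  \Lambda(\varphi)=\sum_{b=1}^r\Res\varphi_b\rho_b,\qquad
  \rho_b=(\sinh z)^{\kappa_b}\,v^{-m-1-\kappa_b}\,q_b(1/v),
\]
with real polynomials $q_b$ of degree less than $n_b$, and $q_r\ne0$.
Define $\Theta_{r+1}=0$ and
\begin{equation}\label{eq:theta}
  z\,\Theta_b=\rho_b+(-\partial)^{\epsilon_{b+1}}\Theta_{b+1},\qquad 1\le b\le r .
\end{equation}
A derivative has no residue, so descending induction gives $\sum_{b'\ge b}\Res\varphi_{b'}\rho_{b'}=\Res\varphi_b\,z\Theta_b$.
Since $\epsilon_1=0$, we obtain
\begin{equation}\label{eq:lambda}
  \Lambda(\varphi)=\Res\varphi\,\Theta_1 .
\end{equation}
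Finally, define
\begin{equation}
  \delta G(z)=\frac{G(z+\pi i)-G(z-\pi i)}{2\pi i},\qquad
  \Psi_b=\delta^b\Theta_b,\qquad
  \Pi_b(z)=\prod_{j=0}^b\big(z+(b-2j)\pi i\big).
\end{equation}
The polynomial $\Pi_b$ has parity $(-1)^{b+1}$ and is positive on $(0,\infty)$.

\begin{properties}
For $1\le b\le r$ the following hold.
\begin{enumerate}
\item $\Psi_b$ is meromorphic, is real on $(0,\infty)$, and has parity $(-1)^{t_b+b}$.
Both $\Theta_b$ and $\Psi_b$ are $O(e^{-(m+1)|\operatorname{Re}z|})$ as $|\operatorname{Re}z|\to\infty$ in any horizontal strip.
\item The poles of $\Psi_b$ lie in $(b+2\Z)\pi i$. They have order at most $t_b+2$, and the poles of $\Pi_b\Psi_b$ have order at most $t_b+1$.
\item If $b<r$, then
\begin{equation}\label{eq:ladder}
  \delta(\Pi_b\Psi_b)=\Pi_{b-1}\,(-\partial)^{\epsilon_{b+1}}\Psi_{b+1}.
\end{equation}
\item $\Psi_b$ is not identically zero, and $\Psi_r$ has at most $\deg q_r$ zeros in $(0,\infty)$.
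\end{enumerate}
\end{properties}

\begin{proof}
Each $\rho_b$ is $2\pi i$-periodic, is real on the real axis, and has parity $(-1)^{t_b+1}$.
It decays at the stated rate together with all its derivatives.
Its poles lie in $2\pi i\Z$ and have order at most $2(m+n_b)+\kappa_b=t_b+1$.
Descending induction in \eqref{eq:theta}, using $t_{b+1}+2+\epsilon_{b+1}=t_b+1$, shows that $z\Theta_b$ has all these properties except periodicity.
The operator $\delta$ preserves reality and reverses parity, which gives the first property.

The function $\Psi_b$ is a linear combination of the shifts $\Theta_b(z+(b-2j)\pi i)$ for $0\le j\le b$, and $\Pi_b$ contains each factor $z+(b-2j)\pi i$.
This gives the second property.

For the third, let $\mu G(z)=\frac12\big(G(z+\pi i)+G(z-\pi i)\big)$.
The operators $\delta$, $\mu$ and $\partial$ commute, and $\delta(zG)=z\,\delta G+\mu G$.
By induction,
\[
  \delta^{b+1}(z\Theta_b)=z\,\delta\Psi_b+(b+1)\,\mu\Psi_b .
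\]
On the other hand, $\Pi_b(z\pm\pi i)=\Pi_{b-1}(z)\,(z\pm(b+1)\pi i)$, so
\[
  \delta(\Pi_b\Psi_b)=\Pi_{b-1}\big(z\,\delta\Psi_b+(b+1)\,\mu\Psi_b\big)=\Pi_{b-1}\,\delta^{b+1}(z\Theta_b).
\]
Substituting \eqref{eq:theta} and using $\delta\rho_b=0$ gives \eqref{eq:ladder}.

For the fourth, periodicity gives
\[
  \Psi_r(z)=\rho_r(z+r\pi i)\,\delta^r(1/z)=(-1)^r\,r!\;\frac{\rho_r(z+r\pi i)}{\Pi_r(z)} .
\]
For $x>0$, the function $v(x+r\pi i)$ is $\sinh^2(x/2)$ or $-\cosh^2(x/2)$, so it is nonzero and strictly monotone.
Thus $\Psi_r$ has at most $\deg q_r$ zeros in $(0,\infty)$.
If some $\Psi_b$ with $b<r$ vanished identically, then $\Psi_{b+1}$ would be constant by \eqref{eq:ladder}, and hence zero by its decay.
This would propagate to $\Psi_r$, a contradiction.
\end{proof}

\subsection{Counting sign changes}

We use two standard facts.
\begin{itemize}
\item If $g_0,\ldots,g_s$ are smooth on an interval and the Wronskians $\Wr(g_0,\ldots,g_j)$, $0\le j\le s$, vanish nowhere, then every nontrivial linear combination of them has at most $s$ zeros, counted with multiplicity \cite{karlin}.
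\item Call $G$ \emph{completely monotone} if $(-1)^jG^{(j)}\ge0$ for all $j\ge0$. Products of such functions are completely monotone. So is $G\circ B$, if $G$ is completely monotone on $(0,\infty)$, $B$ is positive and $B'$ is completely monotone \cite{schilling}.
\end{itemize}

\begin{lemma}\label{lem:cheb}
Let $\Omega$ be a smooth function on an open interval, with $(-1)^j\Omega^{(j)}>0$ for all $j\ge0$.
Given $s\ge0$ distinct points of the interval, there is a polynomial $q$ of degree at most $s$ such that $(q/\Omega)'$ changes sign at these points and has no other zeros.
\end{lemma}

\begin{proof}
Call the variable $y$ and let $g_j=(y^j/\Omega)'$. Then
\[
  \Wr(g_0,\ldots,g_j)=\Wr\Big(1,\frac1\Omega,\ldots,\frac{y^j}\Omega\Big)
  =\Omega^{-j-2}\,\Wr(\Omega,1,y,\ldots,y^j)
  =\pm\,\Omega^{-j-2}\,\Omega^{(j+1)}\prod_{i=0}^j i!\,,
\]
which vanishes nowhere.
Some nontrivial combination of $g_0,\ldots,g_s$ vanishes at the $s$ given points.
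It has at most $s$ zeros with multiplicity, so these zeros are simple and there are no others.
\end{proof}

\begin{lemma}\label{lem:cm}
Let $y=\sinh^2(x/2)$ or $y=\cosh^2(x/2)$, for $x>0$.
Let $y_1,\ldots,y_\nu>0$, let $N>\nu$, and let $b\ge1$.
As a function of $y$,
\[
  \Omega=\frac{\prod_{i=1}^\nu(y+y_i)}{y^N\,\Pi_{b-1}(x)}
\]
satisfies $(-1)^j\Omega^{(j)}>0$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Put $\eta=\sinh^2(x/2)$, which is $y$ or $y-1$. Then
\[
  \frac{d(x^2)}{d\eta}=\frac{4x}{\sinh x}=4\int_0^1\frac{d\theta}{1+\eta(1-\theta^2)}
\]
is completely monotone in $\eta$.
Hence $(x^2+c)^{-\gamma}$ is completely monotone in $y$ for $c\ge0$ and $\gamma>0$.
The function $1/\Pi_{b-1}(x)$ is a product of such factors, with $\gamma\in\{\frac12,1\}$.
The remaining factor $y^{-N}\prod_i(y+y_i)$ is a positive combination of negative powers of $y$, so its derivatives alternate strictly in sign.
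The Leibniz rule completes the proof.
\end{proof}

The next lemma is the heart of the argument.
It shows that passing from $\Psi_b$ to $\Psi_{b+1}$ loses no more sign changes than there are conditions at level $b$.

\begin{lemma}\label{lem:step}
Let $1\le b<r$ and $n_b<\nu\le m$.
If $\Psi_b$ has at least $\nu$ sign changes in $(0,\infty)$, then $\Psi_{b+1}$ has at least $\nu-n_b$.
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_\nu>0$ be distinct zeros of $\Psi_b$.
Write $\kappa=\kappa_b$ and $\epsilon=\epsilon_{b+1}$, and set
\[
  V(z)=v(z+b\pi i),\qquad N=m+n_b+\kappa,\qquad s=\nu-n_b-1\ge0 .
\]
For a real polynomial $q$ of degree at most $s$, consider
\[
  \Phi=\Pi_b\Psi_b\cdot\frac{(\sinh z)^{1-\kappa}\,V^N\,q(V)}{\prod_{i=1}^\nu\big(V-V(x_i)\big)} .
\]
The fraction is $2\pi i$-periodic, and $\Phi$ is odd by the first property.

\emph{The function $\Phi$ is holomorphic on the strip $|\operatorname{Im}z|\le\pi$.}
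The zeros of the denominator in the strip are the points $\pm x_i$.
They are simple, and $\Psi_b$ vanishes at them by parity.
At the points of $(b+2\Z)\pi i$, the numerator vanishes to order at least $2N+1-\kappa=t_b+2$.
This cancels the poles of $\Pi_b\Psi_b$.

\emph{It decays in the strip.}
Apart from the polynomial factor $\Pi_b$, its growth exponent in $|\operatorname{Re}z|$ is at most
\[
  -(m+1)+(1-\kappa)+N+s-\nu=-1 .
\]

Cauchy's theorem now gives $\int_\R\delta\Phi\,dx=0$.
Since $\delta\Phi$ is even, its integral over $(0,\infty)$ also vanishes.
Put $y=|V(x+\pi i)|$, which is $\cosh^2(x/2)$ for even $b$ and $\sinh^2(x/2)$ for odd $b$.
The numbers $V(x+\pi i)$ and $V(x_i)$ have opposite signs, so $V(x+\pi i)-V(x_i)=\pm(y+y_i)$ with $y_i=|V(x_i)|>0$.
Using \eqref{eq:ladder}, and replacing $q(y)$ by $q(-y)$ if necessary, we obtain
\begin{equation}\label{eq:orth}
  \int_0^\infty\big(\partial^{\epsilon}\Psi_{b+1}\big)(x)\,(\sinh x)^{1-\kappa}\,\frac{q(y)}{\Omega}\,dx=0
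  \qquad\text{whenever }\deg q\le s .
\end{equation}
Here $\Omega$ is the positive function in Lemma~\ref{lem:cm}, which applies because $N>m\ge\nu$.

Suppose that $\Psi_{b+1}$ has at most $s$ sign changes in $(0,\infty)$.

If $\epsilon=0$, choose $q$ with simple zeros at exactly the corresponding values of $y$.
The integrand in \eqref{eq:orth} then has constant sign and is not identically zero, a contradiction.

If $\epsilon=1$, then $b\ge\ell$.
So $t_b$ and $t_{b+1}=t_b-2$ are even, and $\kappa=1$.
We integrate \eqref{eq:orth} by parts.
The boundary term $\Psi_{b+1}\,q/\Omega$ tends to zero at infinity, with exponent $-1$ as above.
It also tends to zero at $x=0$:
\begin{itemize}
\item For even $b$, the function $\Psi_{b+1}$ is odd and regular at $0$, and $q/\Omega$ is bounded there.
\item For odd $b$, the function $\Psi_{b+1}$ has a pole of order at most $t_{b+1}+2=t_b$, while $y^N$ vanishes to order $2N=t_b+2$.
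\end{itemize}
Therefore
\[
  \int_0^\infty\Psi_{b+1}(x)\,\frac{d}{dy}\Big(\frac{q}{\Omega}\Big)\,\frac{dy}{dx}\,dx=0
  \qquad\text{whenever }\deg q\le s .
\]
By Lemmas~\ref{lem:cheb} and \ref{lem:cm}, we can choose $q$ so that $(q/\Omega)'$ changes sign exactly where $\Psi_{b+1}$ does.
Since $dy/dx>0$, the integrand again has constant sign and is not identically zero, a contradiction.

In both cases $\Psi_{b+1}$ has at least $s+1=\nu-n_b$ sign changes.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $1\le n\le K_\ell(t-2m)$ and $\sigma\ge0$ be integers with $\ell+2(\sigma+n-1)\le2m$.
Then the first $n$ functionals $\Lambda_{b,j}$ with $b\ge1$ are linearly independent on the $n$-dimensional space
\[
  \{\,e_\ell\,v^\sigma P(v):\ \deg P<n\,\}\subset\cE .
\]
\end{lemma}

\begin{proof}
Since $\ell\ge1$, the hypothesis gives $n\le m$.
Suppose a nontrivial combination $\Lambda$ of the first $n$ functionals vanishes on this space, and form its chain as in Section~\ref{app:chain}.
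Because of the lexicographic order,
\begin{equation}\label{eq:budget}
  n_1+\cdots+n_{r-1}+\deg q_r\le n-1 .
\end{equation}
Let $\varphi=e_\ell v^\sigma P(v)$.
The function $\varphi\Theta_1$ is odd, and its only possible pole in the strip $|\operatorname{Im}z|\le\pi$ is at $0$.
It decays exponentially there because $\varphi\in\cE$.
By \eqref{eq:lambda}, the residue theorem and the periodicity of $\varphi$,
\[
  0=\Lambda(\varphi)=-\int_\R\delta(\varphi\Theta_1)\,dx=-2\int_0^\infty\varphi(x+\pi i)\,\Psi_1(x)\,dx .
\]
For $x>0$, the value $\varphi(x+\pi i)$ is $P(-\cosh^2(x/2))$ times a real function without zeros.
Since $P$ is an arbitrary polynomial of degree less than $n$, the function $\Psi_1$ has at least $n$ sign changes in $(0,\infty)$.

Apply Lemma~\ref{lem:step} for $b=1,\ldots,r-1$, with $\nu=n-n_1-\cdots-n_{b-1}$.
Its hypothesis $n_b<\nu\le m$ holds by \eqref{eq:budget}.
We conclude that $\Psi_r$ has at least $n-n_1-\cdots-n_{r-1}>\deg q_r$ sign changes.
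This contradicts the fourth property.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:dim} and \ref{thm:max}}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The conditions \eqref{eq:onevar} do not involve $d$, so neither does $\cF_\ell(M,t)$.
When $t\equiv\ell\pmod 2$, each series in \eqref{eq:onevar} has the parity of its index $r$ in $\cU_r$.
Its coefficient of $e_{r+1}$ is then zero, so it lies in $\cU_r$ exactly when it lies in $\cU_{r+1}$.
The degree bound on $f$ is also the same for $t$ and $t+1$.
Hence $\cF_\ell(M,t+1)=\cF_\ell(M,t)$.

We prove (a) and (c) for $\ell\ge1$.
If $t\le2m$, the conditions are vacuous and both claims are clear.
Let $t>2m$, and put $K=K_\ell(t-2m)$ and $D_0=\lfloor(2m-\ell)/2\rfloor+1$.
The condition with $b=0$ says that, through degree $t$,
\[
  z^\ell f(z^2)=e_\ell\,P(v)\qquad\text{with }\deg P<D_0 .
\]
If $D_0\le0$, this forces $f=0$.
Otherwise it is a linear bijection between the polynomials $f$ that satisfy this condition and the polynomials $P$.
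It is triangular with nonzero diagonal on the lowest $D_0$ coefficients.
The remaining conditions depend only on the series through degree $t$.
By \eqref{eq:count}, they are the vanishing of the $K$ functionals $\Lambda_{b,j}$ on $e_\ell P(v)$.

If $K\ge D_0$, Lemma~\ref{lem:rank} with $n=D_0$ and $\sigma=0$ shows that $P=0$.
If $0<K<D_0$, apply it with $n=K$ and $\sigma=D_0-K$.
The $K$ conditions then form a nonsingular system for the top $K$ coefficients of $P$.
So the lowest $D_0-K$ coefficients of $P$, and hence those of $f$, are free and determine the rest.
If $K=0$, the same conclusion is immediate.

For (b), compare \eqref{eq:onevar} for $(f,0,t)$ and for $(f',1,t-1)$.
The two lists are the same, except that the first contains $f(z^2)\in\cU_t$ where the second contains $zf'(z^2)\in\cU_{t-1}$.
These are equivalent, because differentiation maps the even part of $\cE$ onto its odd part and the constants lie in $\cE$.
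Part (c) for $\ell=0$ now follows from part (c) for $\ell=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The first claim follows from \eqref{eq:dim}.
Let $1\le\ell\le2m$ and $t=2m+w$, with $w\ge0$ and $w\equiv\ell\pmod2$.
By \eqref{eq:dim}, $\cF_\ell(M,t)\ne0$ exactly when $K_\ell(w)\le m-\lceil\ell/2\rceil$.
This holds for the least such $w$, where $K_\ell(w)=0$, and fails for all large $w$.
Since $\cF_\ell(M,t+1)=\cF_\ell(M,t)$ and $t+1=M+w$, we obtain \eqref{eq:tau}.
Theorem~\ref{thm:dim}(b) gives $\tau_0=\tau_1+1$.

Now write $w=2j-\ell$. From \eqref{eq:K},
\[
  K_1(2j-1)=K_2(2j-2)=\binom j2\quad(j\ge1),\qquad\quad K_3(2j-3)=\binom j2-1\quad(j\ge2).
\]
In all three cases the condition in \eqref{eq:tau} is $\binom j2\le m-1$.
For positive integers $j$, this is equivalent to $j-\frac12<\sqrt{2m}$.
The largest such $j$ is $\lfloor\sqrt{M-1}+\frac12\rfloor$, which proves \eqref{eq:closed}.
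\end{proof}

\subsection{Proofs of the propositions and the corollary}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Write $L_h^C$ for the layer with filter $C$, and allow filters supported on any finite subset of $\R^d$.
Contraction is equivariant, so $g^{-1}\cdot L_h^C[g\cdot A]=L_h^{g^{-1}\cdot C}[A]$.
By Taylor's theorem, the expansion of $L_h^C[A](x)$ through $h^t$ depends on $C$ only through its moments of degree at most $t$.
Conversely, it determines those moments, as one sees by taking $x=0$ and letting $A$ be a monomial times an arbitrary constant tensor.
So the error is $O(h^{t+1})$ exactly when $C$ and $g^{-1}\cdot C$ have the same moments through degree $t$ for all $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
The polynomials on $\R^d$ decompose as $\bigoplus_{j,\ell}|\xi|^{2j}\cH_\ell$ \cite{stein}, and the $\cH_\ell$ are absolutely irreducible and pairwise inequivalent under $O(d)$.
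By Schur's lemma, an equivariant polynomial map has no component in $\cT'$, and its component in $\cT_\alpha$ is $f_\alpha(|\xi|^2)Y_\alpha(\xi)$ for a unique $f_\alpha$.
The coordinates of $Y_\alpha$ in a basis of $\cT_\alpha$ form a basis of $\cH_{\ell_\alpha}$.
A tensor-valued polynomial comes from a filter exactly when each of its coordinates does, which gives \eqref{eq:decomp}.
Finally, averaging a filter over $B_d$ makes it $B_d$-isotropic and leaves an equivariant Taylor polynomial unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
The pixelwise maps are equivariant.
Hence $g^{-1}\cdot N_h[g\cdot A]$ is the output on $A$ of the network in which each filter $C$ is replaced by $g^{-1}\cdot C$.
Every hidden field is smooth in $(h,x)$.
By induction over the layers, using the chain rule, its expansion through $h^t$ depends on the filters only through their moments of degree at most $t$.
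The replacement does not change these moments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Let $A_0$ be a rest state and $B$ a smooth field.
For fixed $g$ and $x$, the error of $N_h$ on $A_0+\lambda B$ is a smooth function of $(h,\lambda)$.
Its derivatives in $h$ of order at most $t$ vanish at $h=0$ for every $\lambda$.
Differentiate in $\lambda$ at $0$ and use $g\cdot A_0=A_0$.
This shows that the linearized rule has equivariance error $O(h^{t+1})$, and Proposition~\ref{prop:layer} applies to each pair of channels.

If $t\ge1$, the filter from the scalar to the vector has $\widehat C_{\le t}=\xi f(|\xi|^2)$ with $f\in\cF_1(M,t)$ and $f(0)\ne0$.
So $t\le\tau_1(M)$, which by \eqref{eq:closed} is the stated bound.
Theorem~\ref{thm:dim}(c) provides a filter with $f(0)=1$ at $t=\tau_1(M)$, and its layer attains the bound.
\end{proof}

\section{Mathematical details of related work}\label{app:related}

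\subsection{Lattice Boltzmann stencils and Euclidean designs}
In \cite{shan,sbragaglia,lulli}, a symmetric family of weights $W(a)$ has isotropy order $2n$ if its moments through rank $2n$ are rotation invariant.
In our terms, $W$ is a scalar filter that is isotropic through degree $2n+1$.
The associated gradient stencil $a\,W(a)$ has symbol $\nabla\widehat W$, so it is isotropic through degree $2n$.
By Theorem~\ref{thm:max}, the largest order of a nontrivial stencil with offsets in $\{-m,\ldots,m\}^d$ is
\[
  2m+2\left\lfloor\sqrt{2m}+\tfrac12\right\rfloor .
\]
Thus the known stencils of orders $4$ and $8$ are optimal for sidelengths $3$ and $5$.
Order $12$ is impossible at sidelength $7$, and order $14$ is possible at sidelength $9$ in every dimension, if weights of either sign are allowed.
With positive weights, the same moment condition defines a Euclidean design in the sense of Neumaier and Seidel \cite{neumaier}.
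So \eqref{eq:headline} also bounds the strength of every such design on the integer points of the cube, other than the origin alone.

\subsection{Nikishin systems}
In the classical zero counting for Nikishin systems \cite{nikishin,fidalgo}, one divides a function by a polynomial vanishing at its sign changes on one interval.
Cauchy's theorem then gives orthogonality relations for its jump across the next interval.
Lemma~\ref{lem:step} follows this pattern, with $v\in(0,\infty)$ and $v\in(-\infty,-1)$ as the alternating intervals, and the steps with $\epsilon=0$ are of the classical kind.
In the steps with $\epsilon=1$, the jump \eqref{eq:ladder} is the \emph{derivative} of the next function.
Rolle's theorem does not help here, since zeros of a derivative do not force zeros of the function.
Lemmas~\ref{lem:cheb} and \ref{lem:cm} allow the derivative to be moved onto the test functions without losing a sign change, and this is what makes the count exact.

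\end{document}
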